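\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\UniWit}{\ensuremath{\mathsf{UniWit}}}
\newcommand{\Frugal}{\ensuremath{\mathsf{FrugalWit}}}
\newcommand{\Short}{\ensuremath{\mathsf{Shortlist}}}
\newcommand{\Descend}{\ensuremath{\mathsf{Descend}}}
\newcommand{\First}{\ensuremath{\mathsf{First}}}
\newcommand{\Roll}{\ensuremath{\mathsf{Roll}}}
\newcommand{\Home}{\mathrm{Home}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Nearly Uniform Generator of SAT Witnesses with
$\log_2 N+2+\eps$ Expected Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Constrained random testing needs stimuli that are spread evenly over the
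witnesses of a Boolean formula. For a formula with $N$ witnesses,
Chakraborty, Meel and Vardi used a SAT solver and random xor constraints to
output every witness with probability at least $1/(8N)$. Later generators
are more uniform, but they too spend most of their random bits on hash
functions. We give a generator that never fails, outputs every witness with
probability at least $(1-\eps)/N$, and reads in expectation at most $\eps$
more random bits than an optimal roll of a fair $N$-sided die. This is at
most $\log_2N+2+\eps$ bits, and the constant $2$ cannot be lowered. The
generator is not told $N$. It runs in time polynomial in the formula size
and $1/\eps$, given an oracle for satisfiability of the formula under xor
constraints. The polynomial has high degree, so the result is theoretical.
\end{abstract}

\section{Introduction}

In constrained random testing, the legal stimuli of a design are described
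by a formula $F$, and a generator draws satisfying assignments, or
\emph{witnesses}, of $F$. A bug may be exposed by a single stimulus, so no
witness should be neglected. If $F$ has $n$ variables and $N$ witnesses, a
generator is called \emph{near-uniform} when it outputs each of them with
probability at least $c/N$, for a constant $c>0$. The main theorem of
Chakraborty, Meel and Vardi~\cite{CMV13} is that their algorithm {\UniWit}
achieves $c=1/8$, using a solver only on $F$ conjoined with xor constraints.

Someone who held a list of all witnesses would simply roll an $N$-sided die.
Knuth and Yao~\cite{KY76} determined the least expected number $\kappa(N)$
of fair bits needed for this, and it lies between $\log_2N$ and
$\log_2N+2$. For large $N$, {\UniWit} reads on the order of $n\log N$ bits.
This suggests a question: \emph{Can a polynomial-time generator, which sees
the witnesses only through a SAT solver and does not know their number, be
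as economical with random bits as the die?}

Two lines of earlier work bear on the question. The first concerns
uniformity and the number of solver calls~\cite{JVV86,BGP00,CMV14,DM22}. It
reaches $c=1-\eps$, and $c=1$ with more general queries, but it relies on
randomly chosen hash functions with long descriptions. The second uses
extractors and dispersers to give short names to elements of a
set~\cite{BFL02,BLM05,TUZ07,CK05}. For general sets these names exceed
$\log_2N$ bits by a term that is at least logarithmic in $n$, and the
shortest of them cover only most of the elements.

We answer the question affirmatively, up to an additive $\eps$. Our algorithm
{\Frugal} takes a satisfiable formula $F$, a number $t\ge1$ of samples and a
tolerance $\eps\in(0,1)$. It asks only whether $F$ is satisfiable together
with a system of xor constraints, and it has the following properties.
\begin{itemize}
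\item It always returns $t$ witnesses, and each $t$-tuple of witnesses has
probability at least $(1-\eps)/N^t$ (Theorem~\ref{thm:floor}).
\item The expected total number of random bits is at most
$\kappa(N^t)+\eps\le t\log_2N+2+\eps$ (Theorem~\ref{thm:bits}).
\item Every run takes time polynomial in $|F|$, $t$ and $1/\eps$, when a
query counts as one step. No unproved assumption is used.
\end{itemize}
For $t=1$, this raises the constant of~\cite{CMV13} from $1/8$ to $1-\eps$
and the success probability from $1/8$ to $1$. The advance over later work is
the bound on randomness. We know of no published generator that comes within
an additive constant of $\log_2N$, even with unrestricted $\mathcal{NP}$
queries. The price is a large polynomial number of solver calls. We show
that, for black-box generators with small $\eps$ and constant overhead, some
polynomial dependence on both $n$ and $1/\eps$ is necessary.

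Section~\ref{sec:prelim} fixes notation and lists the tools we cite.
Section~\ref{sec:prior} reviews the closest earlier algorithms.
Section~\ref{sec:alg} develops and analyzes {\Frugal}.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl}
closes with open questions.

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $\bits^n$ is identified with
$\mathbb F_2^n$. Throughout, $F$ is a satisfiable formula on $n\ge2$
variables, $R\subseteq\bits^n$ is its set of witnesses, and $N=|R|$. Sets of
strings are listed in lexicographic order. A generator reads independent fair
bits one at a time, and is charged for those it reads.

An \emph{xor query} specifies an affine subspace $A\subseteq\bits^n$ by
linear equations and asks whether $R\cap A\neq\emptyset$. We write
$\First(A,u)$ for the first $\min(u,|R\cap A|)$ elements of $R\cap A$.
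Fixing a variable is an xor constraint, so depth-first search computes
$\First(A,u)$ with $O(nu)$ xor queries.

For an integer $M\ge1$, let
\[
 \kappa(M)=\sum_{i\ge0}\Bigl(1-\frac{M\lfloor 2^i/M\rfloor}{2^i}\Bigr).
\]
We use the following published results.
\begin{description}
\item[Dice~\cite{KY76,Lum13}.] The least expected number of fair bits needed
for a uniform choice among $M$ outcomes is $\kappa(M)$, and
$\log M\le\kappa(M)\le\log M+2$. There is an algorithm, taking time
polynomial in $\log M$ per bit, that for every $i$ returns each outcome
within $i$ bits with probability $\lfloor2^i/M\rfloor/2^i$.
\item[Small bias~\cite{NN93,AGHP92}.] For $0<\beta<1$, one can compute in
time $\mathrm{poly}(n/\beta)$ a list $e_0,\dots,e_{D-1}\in\bits^n$, with
$D=O(n^2/\beta^2)$ a power of two, such that
$|\sum_i(-1)^{x\cdot e_i}|\le\beta D$ for every $x\ne0$. Such a list is
called \emph{$\beta$-biased}.
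\item[Weak designs~\cite{RRV02}.] For $\ell,m\ge1$, one can compute in time
$\mathrm{poly}(\ell,m)$ sets $I_1,\dots,I_m\subseteq\{1,\dots,d\}$ of size
$\ell$, with $d=O(\ell^2\log(2m))$, such that
$\sum_{j<i}2^{|I_i\cap I_j|}\le m$ for all $i$.
\item[Finite fields~\cite{Sho90}.] If $q$ is a power of two, an irreducible
polynomial of degree $n$ over $\mathbb F_q$ can be found in time
$\mathrm{poly}(n,\log q)$.
\item[Pairwise independence~\cite{MNT93}.] For $1\le j\le n$, the
convolution family $H_{conv}(n,j,2)$ is a pairwise independent family of
affine maps $\bits^n\to\bits^j$. A random member is chosen with
$n+2j-1\le3n$ bits.
\end{description}
The constructions of biased lists, designs and polynomials are
deterministic.

Let $\Roll(M,u)$ be the dice algorithm cut off after $u$ bits. If it has not
finished by then, it returns the first outcome. The function $\kappa$ is not
monotone, and the next lemma explains why we shall round sizes down.

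\begin{lemma}\label{lem:roll}
$\Roll(M,u)$ returns each outcome with probability at least $1/M-2^{-u}$.
If $j\ge0$ and $K$ are integers with $(1-\theta)K\le2^jM\le K$, then it
reads at most $\kappa(K)-j+\theta u$ bits in expectation.
\end{lemma}
\begin{proof}
The first claim holds since $\lfloor2^u/M\rfloor/2^u\ge1/M-2^{-u}$. For
$i<u$, the probability of reading more than $i$ bits is
\[
 1-\frac{2^jM\lfloor2^{i+j}/(2^jM)\rfloor}{2^{i+j}}
 \le1-\frac{K\lfloor2^{i+j}/K\rfloor}{2^{i+j}}+\theta .
\]
Sum over $0\le i<u$. The terms of $\kappa(K)$ are nonnegative, and the first
$j$ of them equal $1$ because $2^j\le K$. \qed
\end{proof}

\section{Related Algorithms in Prior Work}\label{sec:prior}

{\UniWit} tries hash functions of increasing output length. For each length
it draws a new function and a new cell, and it stops at a nonempty cell with
at most $\lceil2n^{1/k}\rceil$ witnesses, where $k$ is a parameter. A
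rejection step then compensates for the size of the cell. The analysis
in~\cite{CMV13} gives the following guarantee, with the constants worked out
under the simplifying assumption that $\log N-(\log n)/k$ is an integer.

\begin{theorem}[\cite{CMV13}]
If $n>2^k$, then {\UniWit} outputs each witness with probability at least
$1/(8N)$, and succeeds with probability at least $1/8$.
\end{theorem}

Jerrum, Valiant and Vazirani~\cite{JVV86} obtained almost-uniform generation
from an $\mathcal{NP}$ oracle. Bellare, Goldreich and Petrank~\cite{BGP00}
obtained exact uniformity with $n$-wise independent hashing. The generator
$\mathsf{UniGen}$~\cite{CMV14} uses xor constraints and bounds the
probability of each witness on both sides. Delannoy and Meel~\cite{DM22}
achieve a two-sided factor $1+\eps$ with
$O(1/\eps+\log n\log(1/\eps))$ solver calls. These algorithms are not
designed to save random bits. Our guarantee is one-sided, like that
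of~\cite{CMV13}. It implies total variation distance at most $\eps$ from the
uniform distribution.

The closest work on short descriptions is in language compression. Buhrman,
Fortnow and Laplante~\cite{BFL02} use extractors to describe most elements
of a set of size $N$ by $\log N+\mathrm{polylog}(n)$ bits. Buhrman, Lee and
van Melkebeek~\cite{BLM05} describe all elements, for a nondeterministic
decoder, with $O((\sqrt{\log N}+\log n)\log n)$ extra bits. Trevisan, Vadhan
and Zuckerman~\cite{TVZ05} compress dense sets using expanders. They also
compress samplable self-reducible witness sets to within a constant of the
entropy, using randomized approximate counting, whose coins we would have to
pay for. Ta-Shma, Umans and Zuckerman~\cite{TUZ07} construct dispersers with
logarithmic seed length and logarithmic entropy loss. These yield explicit
selectors~\cite{Ind02,CK05}, that is, small families of sets that isolate
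most elements of any set of a given size.

We need two known constructions in linear form, and include their short
proofs to make the parameters checkable. The first is the condenser of
Guruswami, Umans and Vadhan~\cite{GUV09}, made linear as in
Cheraghchi~\cite{Che10}.

\begin{lemma}\label{lem:cond}
Let $1\le k\le n$, and let $q$ be the power of two in $[2n^2,4n^2)$. There
are $\mathbb F_2$-linear maps $C_x:\bits^n\to\bits^{k\log q}$, for
$x\in\mathbb F_q$, computable in time $\mathrm{poly}(n)$, such that every
$B\subseteq\bits^n$ with $|B|\ge2^k$ has $|C_x(B)|>2^{k-1}$ for some $x$.
\end{lemma}
\begin{proof}
Let $E\in\mathbb F_q[X]$ be irreducible of degree $n$. View a string as a
polynomial $f$ of degree less than $n$ with coefficients in $\mathbb F_2$.
Put $f_i=f^{2^i}\bmod E$ and $C_x(f)=(f_0(x),\dots,f_{k-1}(x))$. Squaring is
additive, so $C_x$ is $\mathbb F_2$-linear.

Suppose that $|C_x(B)|\le2^{k-1}$ for all $x$. Since
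$(q/2+1)2^k>q2^{k-1}$, some nonzero $Q(X,Y_0,\dots,Y_{k-1})$, multilinear in
the $Y_i$ and of degree at most $q/2$ in $X$, vanishes at all points
$(x,C_x(f))$ with $f\in B$. As $E$ has no root in $\mathbb F_q$, we may
divide out powers of $E$ and assume that $E\nmid Q$. For $f\in B$, the
polynomial $Q(X,f_0,\dots,f_{k-1})$ has $q$ roots and degree at most
$q/2+k(n-1)<q$, so it is zero. Hence every $f\in B$ is a root of
$Q(X,Z,Z^2,\dots,Z^{2^{k-1}})$, viewed as a polynomial in $Z$ over the field
$\mathbb F_q[X]/(E)$. This polynomial is nonzero and has degree less than
$2^k$, a contradiction. \qed
\end{proof}

The second is Trevisan's extractor~\cite{Tre01} with the designs of Raz,
Reingold and Vadhan~\cite{RRV02}.

\begin{lemma}\label{lem:ext}
For $0<\xi\le1/2$ there is a positive integer $d=O(\log^3(n/\xi))$ with the
following property. For $1\le m\le n$ there are linear maps
$G_s:\bits^n\to\bits^m$, for $s\in\bits^d$, each computable in time
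$\mathrm{poly}(n/\xi)$. If $W\subseteq\bits^n$ has
$|W|\ge2^{m+1}(n/\xi)^3$, then for independent uniform $s\in\bits^d$ and
$x\in W$, the pair $(s,G_s(x))$ is within total variation distance $\xi$ of
uniform.
\end{lemma}
\begin{proof}
Let $\beta=\xi/n$. Take a $(\beta^2/2)$-biased list $(e_v)$ indexed by
$v\in\bits^\ell$, where $\ell=O(\log(n/\xi))$. Take a weak design
$I_1,\dots,I_m$, and enlarge $d$ to a value that does not depend on $m$. The
$i$th bit of $G_s(x)$ is $x\cdot e_{s|I_i}$, where $s|I_i$ is the restriction
of $s$ to $I_i$.

Suppose the distance exceeds $\xi$. By the hybrid argument, for some $i$,
the $i$th bit can be predicted from $s$ and the earlier bits with
probability more than $1/2+\xi/m\ge1/2+\beta$. Fix $s$ outside $I_i$ so that
this remains true. For each $x$, the prediction is now a function
$\psi_x:\bits^\ell\to\{\pm1\}$ of $v=s|I_i$. It is determined by the truth
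tables of the earlier bits, which have at most $m$ entries in all. So there
are at most $2^m$ distinct functions $\psi_x$.

Let $\chi_x(v)=(-1)^{x\cdot e_v}$, and take inner products as averages over
$v$. The mean of $\langle\psi_x,\chi_x\rangle$ exceeds $2\beta$, so more than
$\beta|W|$ elements $x$ have $\langle\psi_x,\chi_x\rangle\ge\beta$. If $u$ of
them share the same $\psi_x$, then summing over these gives
$(u\beta)^2\le\|\sum\chi_x\|^2\le u+u^2\beta^2/2$, and so $u\le2/\beta^2$.
Thus $|W|<2^{m+1}/\beta^3$, a contradiction. \qed
\end{proof}

\section{The FrugalWit Algorithm: Design and Analysis}\label{sec:alg}

{\UniWit} loses random bits in three places. It pays for its hash functions,
it discards its choices whenever it changes the hash length, and it rejects
in order to correct for unequal cells. We remove all three losses by using a
\emph{deterministic} hash function that depends on $R$ and is evaluated with
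the solver. A cell is selected one bit at a time, and no bit is discarded.
Almost all cells of a given depth have almost the same size, so no rejection
is needed.

A small fraction of the witnesses is neglected by this function. Fortunately,
we can compute how much probability any given witness receives. We reserve a
small fraction of the runs for a repair step, which uses an ordinary random
hash function and serves only the neglected witnesses. Correcting a sampler
by a rare expensive step is a known device; see G\"obel et
al.~\cite{GLMP24}, where the expense is time.

\medskip\noindent{\bfseries Small families of hash functions:}
We start from a polynomial-size family, some member of which spreads any
given set. The construction follows the plan of the disperser
in~\cite{TUZ07}: condense when the entropy is small, and otherwise obtain
from a suffix the seed for hashing a prefix. We keep that seed in the output,
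so that every preimage is an affine subspace.

\begin{lemma}\label{lem:family}
There is an integer $L=\mathrm{poly}(n)$ and, for each $0\le k\le n$, a
nonempty list $\HH_k$ of at most $L$ maps $\bits^n\to\bits^k$, such that:
\begin{enumerate}
\item[(a)] for $H\in\HH_k$, one can compute $H(y)$, and a system of linear
equations defining $H^{-1}(\alpha)$, in deterministic time
$\mathrm{poly}(n)$;
\item[(b)] if $B\subseteq\bits^n$ and $|B|\ge2^k$, then $|H(B)|\ge2^k/L$ for
some $H\in\HH_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For bounded $n$ a constant map suffices, so let $n$ be large. Short outputs
are padded with zeros to length $k$.

First let $k\le\log^4n$. We construct \emph{linear} maps that satisfy the
lemma with $n^3$ in place of $L$. The case $k=0$ is trivial. Otherwise put
$n'=k\log q=O(\log^5n)$, with $q$ as in Lemma~\ref{lem:cond}, and
$m=k-2-\lceil3\log(2n')\rceil$. If $m<1$, then $2^k\le n^3$ and the zero map
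suffices. If $m\ge1$, take all maps $G_s\circ C_x$, where $G_s$ comes from
Lemma~\ref{lem:ext} with input length $n'$ and $\xi=1/2$. There are
$q\cdot2^{O((\log\log n)^3)}\le n^3$ of them. For some $x$, the set
$W=C_x(B)$ has size at least $2^{k-1}\ge2^{m+1}(2n')^3$. The pairs
$(s,G_s(w))$ with $w\in W$ then cover at least half of their range. So some
$s$ has $|G_s(W)|\ge2^{m-1}\ge2^k/n^3$.

Now let $k>\log^4n$. Apply Lemma~\ref{lem:ext} with input length $n$ and
$\xi=1/(2n^6)$. Then $d=O(\log^3n)$, so $\HH_d$ has already been constructed.
Put $m=k-d-2-\lceil\log(n(n/\xi)^3)\rceil\ge1$. Let $y^{(\lambda)}$ be $y$
with all coordinates after the first $\lambda$ set to zero. The list $\HH_k$
consists of the at most $n^4$ maps
\[
 H_{\lambda,g}(y)=\bigl(g(y),\,G_{g(y)}(y^{(\lambda)})\bigr),
 \qquad 0\le\lambda<n,\quad g\in\HH_d .
\]
The preimage of $(s,\alpha)$ is defined by the linear equations $g(y)=s$ and
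$G_s(y^{(\lambda)})=\alpha$. This proves (a).

For (b), let $B_p$ be the set of elements of $B$ with prefix $p$, and call
$p$ \emph{heavy} if $|B_p|\ge2^d$. The empty prefix is heavy, and no prefix
of length $n$ is. A given $p$ is the longest heavy prefix of fewer than
$2^{d+1}$ elements of $B$, since each such element extends a non-heavy child
of $p$. So there are at least $2^{k-d-1}$ heavy prefixes. For some length
$\lambda$, the set $W$ of heavy prefixes of that length therefore satisfies
$|W|\ge2^{k-d-1}/n\ge2^{m+1}(n/\xi)^3$.

Each $p\in W$ has some $g\in\HH_d$ with $|g(B_p)|\ge2^d/n^3$. Fix a $g$ that
serves at least an $n^{-3}$ fraction of $W$. For uniform $p\in W$ and
$s\in\bits^d$, we have $s\in g(B_p)$ with probability at least
$n^{-6}=2\xi$. In that case $(s,G_s(p0^{n-\lambda}))\in H_{\lambda,g}(B)$. By
Lemma~\ref{lem:ext},
$|H_{\lambda,g}(B)|\ge\xi2^{d+m}\ge2^k/(128n^{28})$. \qed
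\end{proof}

\noindent{\bfseries Addresses, tags and cells:}
Fix an integer $a\ge4$, and put
\[
 \eta=2^{-a},\qquad \gamma=\eta^2,\qquad \delta=\gamma^2/(20n).
\]
Let $e_0,\dots,e_{D-1}\in\bits^n$ be a $\delta/(8L^2)$-biased list, and put
\[
 T=12LD/\delta,\qquad P=8LT/\delta,\qquad b=\lceil\log(8LP/T)\rceil .
\]
The integers $D$, $T$, $P$ and $2^b$ are polynomial in $n/\eta$. The number
$P$ plays the role of the pivot in {\UniWit}.

The \emph{level} of a witness $y$ is the least $k\le n$ such that
$y\in\First(H^{-1}(H(y)),T)$ for some $H\in\HH_k$. It is infinite if there is
no such $k$. Let $V_k$ be the set of witnesses of level at most $k$. If $y$
has finite level $k$, its \emph{address} is $H(y)\in\bits^k$ for the first
such $H$. Let $\Home(\alpha)$ be the set of witnesses with address $\alpha$.
Then
\begin{equation}\label{eq:home}
 \Home(\alpha)\subseteq\bigcup_{H\in\HH_{|\alpha|}}\First(H^{-1}(\alpha),T),
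 \qquad\text{so}\qquad|\Home(\alpha)|\le LT .
\end{equation}

Homes can have very different sizes. We even them out by dealing the members
of each home in turn along the edges of an expander, namely the Cayley graph
of the biased list. If $y$ is element number $i$ of $\Home(\alpha)$, counting
from zero, its \emph{tag} is
$\alpha0^{n-|\alpha|}\oplus e_{i\bmod D}$. For a string $r$ of length at most
$n$, define
\[
 \Cell(r)=\{y\in V_{|r|+b}:\text{the tag of $y$ begins with }r\}.
\]
Let $\Core(r)$ consist of the first $\lfloor(1-\gamma)|\Cell(r)|\rfloor$
elements of $\Cell(r)$.

The procedure {\Descend} starts with the empty string $r$, and appends random
bits while $|\Cell(r)|>P$ and $|r|<n$. Its possible outputs are called
\emph{terminal}, and it returns a terminal $r$ with probability $2^{-|r|}$.
Every tag has exactly one terminal prefix, so the cells of distinct terminal
strings are disjoint. A terminal string is \emph{reserved} if it begins with
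$0^a$. Finally, let
\[
 w(y)=\begin{cases}
 2^{|r|}\,|\Core(r)|&\text{if $y\in\Core(r)$ for an unreserved terminal $r$},\\
 \infty&\text{if there is no such $r$.}
 \end{cases}
\]

We can now give the algorithm. Each call of {\Short} produces a short list of
witnesses, and one roll of a die picks an entry from every list. Combining
several rolls into one is a standard way to share their
overhead~\cite{Lum13}.

\begin{tabbing}
xxx \= xx \= xx \= \kill
{\bfseries \textsf{Algorithm} $\Short(F,a)$:}\\
1:\> $S\leftarrow\First(\bits^n,\,2P/\eta+1)$; let $y_0$ be its first element;\\
2:\> {\bfseries if} ($|S|\le2P/\eta$) {\bfseries return} $S$;\\
3:\> $r\leftarrow\Descend$;\\
4:\> {\bfseries if} ($r$ is not reserved) $S\leftarrow\Core(r)$;\\
5:\> {\bfseries else} \quad /* repair step */\\
6:\>\> $r'\leftarrow\Descend$; $j\leftarrow|r'|$;
       $\widehat N\leftarrow2^j|\Cell(r')|$;\\
7:\>\> Draw $h$ from $H_{conv}(n,j,2)$;\\
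8:\>\> $S\leftarrow\{y\in\First(h^{-1}(0^j),\,3P/\gamma):
       w(y)>(1+2\gamma)\widehat N\}$;\\
9:\> {\bfseries if} ($S=\emptyset$) {\bfseries return} $\{y_0\}$;
     {\bfseries else return} $S$;
\end{tabbing}

\begin{tabbing}
xxx \= xx \= xx \= \kill
{\bfseries \textsf{Algorithm} $\Frugal(F,t,\eps)$:}\\
1:\> $a\leftarrow\lceil2\log(24nt^2/\eps)\rceil$;\\
2:\> {\bfseries for} $i=1,\dots,t$: $S_i\leftarrow\Short(F,a)$;\\
3:\> $M\leftarrow|S_1|\cdots|S_t|$;\\
4:\> {\bfseries return} the tuple of $S_1\times\dots\times S_t$ with index
     $\Roll(M,\,nt+2a)$;
\end{tabbing}

\noindent{\bfseries Implementation issues:}
The level and address of a witness are found with at most $(n+1)L$ calls of
{\First}. By~(\ref{eq:home}) we can then list any home, and so compute tags.
Suppose $y\in\Cell(r)$ has address $\alpha$ and was shifted by $e_i$. Then
$|\alpha|\le|r|+b$, and the first $\min(|\alpha|,|r|)$ bits of $\alpha$ are
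determined by $r$ and $e_i$. So we can list $\Cell(r)$ by inspecting at most
$(n+1)D2^b$ homes. To compute $w(y)$ for a witness of finite level, we run
{\Descend} on the bits of its tag. A witness of infinite level has
$w(y)=\infty$. None of these computations uses random bits. The index in
line~4 of {\Frugal} is decoded in mixed radix. Thus every run makes only xor
queries and takes time polynomial in $|F|$, $t$ and $1/\eps$.

\medskip\noindent{\bfseries Analysis of {\Frugal}:}
If $N\le2P/\eta$, then {\Short} returns $R$ without reading a random bit. In
Lemmas~\ref{lem:levels}--\ref{lem:good} we assume that $N>2P/\eta$. Let $k^*$
be the least integer with $T2^{k^*}/L>N$. Since $1<T/L<N\le2^n$, we have
$1\le k^*\le n$. Also $2^{k^*}\le2LN/T\le\delta N$. The number $k^*$ is used
only in the analysis.

\begin{lemma}\label{lem:levels}
We have $|R\setminus V_{k^*}|<2^{k^*}\le\delta N$, and $|V_k|\ge T2^k/(4L)$
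for $0\le k\le k^*$.
\end{lemma}
\begin{proof}
Suppose $|R\setminus V_k|\ge2^k$. By Lemma~\ref{lem:family}, some
$H\in\HH_k$ takes at least $2^k/L$ values on $R\setminus V_k$. The preimage
of each such value contains a witness that is not among its first $T$
witnesses. It therefore contains $T$ members of $V_k$, and so
$|V_k|\ge T2^k/L$. For $k=k^*$ this is impossible, which proves the first
claim. If instead $|R\setminus V_k|<2^k$, then
$|V_k|\ge N/2\ge T2^{k^*}/(4L)$. The second claim holds in both cases. \qed
\end{proof}

Write $v_j=|V_{j+b}|$. The cells of the strings of length $j$ partition
$V_{j+b}$. By Lemma~\ref{lem:levels} and the choice of $b$,
\begin{equation}\label{eq:v}
 v_j\ge2P\cdot2^j\ \text{ if }j+b\le k^*,\qquad
 v_j\ge(1-\delta)N\ \text{ if }j+b\ge k^* .
\end{equation}
The next lemma shows that the partition is balanced at every depth that
matters, including depths at which $V_{j+b}$ is a tiny part of $R$. This is
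what lets the algorithm work without knowing $N$.

\begin{lemma}\label{lem:balance}
If $j\ge0$ and $2^j\le4N/P$, then
$\sum_{r\in\bits^j}\bigl||\Cell(r)|-v_j/2^j\bigr|\le5\delta v_j$.
\end{lemma}
\begin{proof}
Let $v=v_j$ and $k=\min(j+b,k^*)$. Lemma~\ref{lem:levels} gives
$2^k\le4Lv/T$. Both cases of~(\ref{eq:v}) give $2^j\le8v/P$. Remove from
$V_{j+b}$:
\begin{enumerate}
\item[(i)] the witnesses of level less than $j$;
\item[(ii)] the witnesses of level greater than $k$;
\item[(iii)] the last $|\Home(\alpha)|\bmod D$ members of each home with
$j\le|\alpha|\le k$.
\end{enumerate}
By~(\ref{eq:home}), group (i) has at most $LT2^j\le\delta v$ members. Group
(ii) is empty unless $k=k^*$, and then it has fewer than $2^k$ members. Group
(iii) has fewer than $D2^{k+1}$ members. So (ii) and (iii) together have at
most $3D2^k\le\delta v$ members. The number $v'$ of remaining witnesses thus
satisfies $v-v'\le2\delta v$.

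For $r\in\bits^j$, let $f(r)$ count the remaining witnesses whose address
begins with $r$, and let $g(r)$ count those whose tag begins with $r$. Fewer
than $2^{k-j+1}$ addresses of length at most $k$ extend $r$, so
\[
 0\le f(r)\le LT2^{k-j+1}\le8L^2v/2^j .
\]
In what remains of each home, all $D$ shifts are used equally often. Hence
$g(r)=\frac1D\sum_if(r\oplus e_i')$, where $e_i'$ consists of the first $j$
bits of $e_i$. The list $(e_i')$ is still $\delta/(8L^2)$-biased. Passing
from $f$ to $g$ therefore preserves the mean $v'/2^j$, and multiplies every
other Fourier coefficient by a number of absolute value at most
$\delta/(8L^2)$. By Cauchy--Schwarz and Parseval's identity,
\[
 \sum_r\bigl|g(r)-v'/2^j\bigr|\le2^j\cdot\frac{\delta}{8L^2}\cdot\max_rf(r)
 \le\delta v .
\]
Replacing $g(r)$ by $|\Cell(r)|$ changes the sum by at most $v-v'$, and so
does replacing $v'$ by $v$. \qed
\end{proof}

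Call a terminal string $r$ \emph{good} if
\[
 P/4\le N/2^{|r|}\le2P\qquad\text{and}\qquad
 \bigl|\,2^{|r|}|\Cell(r)|-N\,\bigr|\le\gamma N .
\]

\begin{lemma}\label{lem:good}
{\Descend} returns a good string with probability at least $1-\gamma$. Every
good $r$ satisfies $|r|>a$, $2^{|r|}\le\gamma N$ and
\begin{equation}\label{eq:core}
 (1-3\gamma)N\le2^{|r|}|\Core(r)|\le N .
\end{equation}
\end{lemma}
\begin{proof}
Let $J$ be the least integer with $N/2^J\le P/2$. Then $1\le J<n$ and
$N/2^J>P/4$. Let $r_j$ denote the first $j$ bits of the random source. By
Lemma~\ref{lem:balance}, Markov's inequality and a union bound, with
probability at least $1-10n\delta/\gamma\ge1-\gamma$ we have
\[
 \bigl||\Cell(r_j)|-v_j/2^j\bigr|\le(\gamma/2)\,v_j/2^j
 \qquad\text{for all }0\le j\le J .
\]
Suppose this holds. If $j\le J$ and $j+b\le k^*$, then $|\Cell(r_j)|>P$
by~(\ref{eq:v}). On the other hand $|\Cell(r_J)|\le(1+\gamma/2)P/2\le P$. So
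{\Descend} stops at some $j\le J$ with $j+b>k^*$ and $|\Cell(r_j)|\le P$. For
this $j$ we have $(1-\delta)N\le v_j\le N$, and hence $2^j|\Cell(r_j)|$ is
within $\gamma N$ of $N$. It follows that
$P/4\le N/2^j\le P/(1-\gamma)\le2P$, so $r_j$ is good.

For any good $r$, we have $2^{|r|}\ge N/(2P)>2^a$ and
$2^{|r|}\le4N/P\le\gamma N$. The quantity $2^{|r|}|\Core(r)|$ is at most
$(1-\gamma)(1+\gamma)N$ and at least $(1-\gamma)^2N-2^{|r|}$. This
gives~(\ref{eq:core}). \qed
\end{proof}

We now drop the assumption on $N$. Call a run of {\Short} \emph{tight} if the
number $j$ of bits it reads and the list $S$ it returns satisfy
$(1-3\gamma)N\le2^j|S|\le N$.

\begin{lemma}\label{lem:short}
{\Short} returns a nonempty $S\subseteq R$ after reading at most $5n$ bits.
Its run is tight with probability at least $1-2\eta$. For every $y\in R$,
\[
 \expect\bigl[\mathbf 1[y\in S]/|S|\bigr]\ge(1-9\eta)/N .
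\]
\end{lemma}
\begin{proof}
All claims are clear if $N\le2P/\eta$, so let $N>2P/\eta$. The two descents
read at most $n$ bits each, and line~7 reads at most $3n$. The string $r$ is
good and unreserved with probability at least $1-\gamma-\eta$, and then the
run is tight by~(\ref{eq:core}).

If $w(y)\le(1+4\gamma)N$, line~4 alone contributes
$1/w(y)\ge(1-4\gamma)/N$ to the expectation. So suppose that
$w(y)>(1+4\gamma)N$.

Let $Z=\{z\in R:w(z)>N\}$. The cores of good unreserved strings are disjoint
from each other and from $Z$. By~(\ref{eq:core}) they contain at least
$(1-\gamma-\eta)(1-3\gamma)N$ witnesses. Hence $|Z|\le(\eta+4\gamma)N$.

The repair step is reached whenever the first $a$ random bits are zero and
$r$ is good. This has probability at least $\eta-\gamma$. The second descent
uses fresh bits, so $r'$ is then good with probability at least $1-\gamma$.
Fix a good $r'$. Since $\widehat N$ is within $\gamma N$ of $N$,
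\[
 N\le(1+2\gamma)\widehat N\le(1+4\gamma)N .
\]
So $y$ passes the test on $w$ in line~8, and every witness that passes it
lies in $Z$.

The event $h(y)=0^j$ has probability $2^{-j}$; condition on it. Let
$X=|R\cap h^{-1}(0^j)|$ and $Y=|Z\cap h^{-1}(0^j)|\ge1$. By pairwise
independence and Lemma~\ref{lem:good},
\[
 \expect[X]\le1+N/2^j\le3P,\qquad
 \expect[Y]\le1+|Z|/2^j\le(\eta+5\gamma)N/2^j .
\]
Let $\mathcal E$ be the event $X\le3P/\gamma$. By Markov's inequality it has
probability at least $1-\gamma$. When it occurs, $y\in S$ and $|S|\le Y$. By
Cauchy--Schwarz,
$\expect[\mathbf 1_{\mathcal E}/Y]\ge\prob[\mathcal E]^2/\expect[Y]$.
Removing the conditioning, the expectation in the lemma is at least
\[
 (\eta-\gamma)(1-\gamma)\,2^{-j}\,\frac{(1-\gamma)^2\,2^j}{(\eta+5\gamma)N}
 =\frac{(1-\eta)(1-\gamma)^3}{(1+5\eta)N}\ge\frac{1-9\eta}{N},
\]
where we used $\gamma=\eta^2$. \qed
\end{proof}

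\begin{theorem}\label{thm:floor}
Let $F$ be a formula with $N\ge1$ witnesses, let $t\ge1$ and let $0<\eps<1$.
Given an oracle for xor queries, every run of $\Frugal(F,t,\eps)$ returns a
$t$-tuple of witnesses in time polynomial in $|F|$, $t$ and $1/\eps$. Each
such tuple is returned with probability at least $(1-\eps)/N^t$.
\end{theorem}
\begin{proof}
The running time was bounded above, and the lists are nonempty subsets of
$R$. Since $M\le2^{nt}$, Lemma~\ref{lem:roll} shows that line~4 selects each
tuple of $S_1\times\dots\times S_t$ with probability at least
$1/M-\gamma2^{-nt}\ge(1-\gamma)/M$. The lists are independent. By
Lemma~\ref{lem:short}, the probability of $(y_1,\dots,y_t)\in R^t$ is at
least
\[
 (1-\gamma)\prod_{i=1}^t\expect\bigl[\mathbf 1[y_i\in S_i]/|S_i|\bigr]
 \ge\frac{(1-\gamma)(1-9\eta)^t}{N^t}\ge\frac{1-10\eta t}{N^t}.
\]
The choice of $a$ gives $10\eta t\le\eps$. \qed
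\end{proof}

\begin{theorem}\label{thm:bits}
Under the same hypotheses, $\Frugal(F,t,\eps)$ reads in expectation at most
\[
 \kappa(N^t)+\eps\le t\log N+2+\eps
\]
random bits. Every run reads $O(nt+\log(1/\eps))$ bits.
\end{theorem}
\begin{proof}
Every run reads at most $U=6nt+2a$ bits, which proves the last claim. Suppose
that all $t$ runs of {\Short} are tight and read $j$ bits in total. Then
$(1-3\gamma t)N^t\le2^jM\le N^t$. By Lemma~\ref{lem:roll}, the expected total
number of bits, conditioned on any such $t$ runs, is at most
$\kappa(N^t)+3\gamma tU$. Some run fails to be tight with probability at most
$2\eta t$. Since $3\gamma\le\eta$, the overall expectation is at most
$\kappa(N^t)+3\eta tU$. For $a\ge4$ we have $\eta a\le\sqrt\eta$, and so
\[
 3\eta tU=18nt^2\eta+6t\eta a\le24nt^2\sqrt\eta\le\eps ,
\]
by the choice of $a$. \qed
\end{proof}

\noindent{\bfseries A deterministic consequence:}
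The cells also give names of length $\lceil\log N\rceil$ to almost all
witnesses, without the additive terms mentioned in Section~\ref{sec:prior}.

\begin{corollary}
For every satisfiable $F$ and $0<\eps<1$, there is a prefix-free code on a
subset of $R$ that gives at least $(1-\eps)N$ witnesses a codeword of length
at most $\lceil\log N\rceil$. Given $F$, $\eps$ and an oracle for xor queries,
encoding and decoding are deterministic and take time
$\mathrm{poly}(|F|,1/\eps)$.
\end{corollary}
\begin{proof}
Take $a=4+\lceil\log(1/\eps)\rceil$. If $N\le2P/\eta$, encode a witness by
its position in $R$. Otherwise encode $y\in\Core(r)$, for $r$ terminal, by
$r$ followed by the position of $y$ in $\lceil\log|\Core(r)|\rceil$ bits. For
good $r$, the length is at most $\lceil\log N\rceil$ by~(\ref{eq:core}). By
Lemma~\ref{lem:good}, the cores of good strings contain at least
$(1-\gamma)(1-3\gamma)N\ge(1-\eps)N$ witnesses. \qed
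\end{proof}

\section{Lower Bounds}\label{sec:lower}

We have not implemented {\Frugal}, and we assess it by comparison with lower
bounds. In this section $t=1$. Generators halt with probability one, and may
output a failure symbol. The first bound holds even for a generator that has
unlimited time and a list of all witnesses.

\begin{theorem}\label{thm:lowbits}
A generator that outputs each of $N$ witnesses with probability at least
$(1-\eps)/N$ reads at least $(1-\eps)\log N$ bits in expectation. If
$N=2^k+\lceil2^k/k^2\rceil$ and $\eps\le k^{-4}$, it reads at least
$\log N+2-O(1/k)$ bits in expectation.
\end{theorem}
\begin{proof}
The output distribution is a mixture that gives weight $1-\eps$ to the
uniform distribution. By concavity its entropy is at least $(1-\eps)\log N$,
and the expected number of bits is at least the entropy~\cite{KY76}.

For the second claim write $N=(1+\theta)2^k$, so that $\theta\le1$ and
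$\theta=\Theta(k^{-2})$. Call an output \emph{exceptional} if it is not a
witness or has probability at least $2^{-k}$. An exceptional output of
probability $p$ exceeds its required probability by at least
$p\theta/(1+\theta)\ge p\theta/2$. The total excess is $\eps$, so exceptional
outputs have total probability at most $2\eps/\theta$.

The probability that a given other output is produced within $i$ bits is a
multiple of $2^{-i}$ and is less than $2^{-k}$. It is therefore zero for
$i<k$, and at most $2^{-k}-2^{-i}$ for $i\ge k$. Hence more than $i$ bits are
read with probability at least $\min(1,2^{k-i})-\theta-2\eps/\theta$. Summing
over $0\le i<2k$ gives $k+2-O(1/k)$, and $\log N=k+O(k^{-2})$. \qed
\end{proof}

Every $N\le2^n$ is the number of witnesses of a small formula on $n$
variables, namely one expressing $y<N$. So the constant $2$ in
Theorem~\ref{thm:bits} cannot be replaced by a smaller one.

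We turn to solver calls, in the query model of~\cite{Sto83,CCKM23}. A
\emph{black-box} generator knows $n$, and learns about a nonempty
$R\subseteq\bits^n$ only through queries. A query names an arbitrary set $A$.
The answer is the first element of $R\cap A$, or a report that there is none.
{\Frugal} is a generator of this kind.

\begin{theorem}\label{thm:lowcalls}
Let $q\ge1$ and $0\le\eps<1$. Suppose that, for every nonempty
$R\subseteq\bits^n$, a black-box generator makes at most $q$ queries on every
run, outputs each element with probability at least $(1-\eps)/|R|$, and reads
at most $\log|R|+\Delta$ bits in expectation. Then:
\begin{enumerate}
\item[(a)] $\Delta\ge\log\dfrac1{\eps+2^{1-n}}-\log(qn)-3$;
\item[(b)] if $\eps\le1/n$, then $\Delta\ge\dfrac{n}{4(q+1)}-\log(q+1)-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\beta=\eps+2^{1-n}$ and $\pi=2qn/2^n$. Sets of size one show that
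$\Delta\ge0$, so we may assume $\beta\le1$ and $\pi\le1$. Let $R$ contain
$1^n$, and each other string independently with probability $\pi$. Answer a
query by inspecting the strings of $A$ in order until one lies in $R$. Each
newly inspected string ends the search with probability at least $\pi$. So a
run inspects at most $q/\pi=2^{n-1}/n$ strings in expectation, and at most
$2^{n-1}$ strings with probability at least $1-1/n$.

For such a run, let $R'$ be $R$ together with all uninspected strings. The
same random bits give the same run on $R'$. Since $|R'|\ge2^{n-1}$, no output
has probability greater than $\eps+1/|R'|\le\beta$ on $R'$. The run therefore
reads at least $\log(1/\beta)$ bits. Averaged over $R$, the expected number
of bits is thus at least $(1-1/n)\log(1/\beta)\ge\log(1/\beta)-1$. On the
other hand, $\expect[\log|R|]\le\log(2qn+1)\le\log(qn)+2$.

(b) Let $m=\lfloor n/2\rfloor$, and consider runs on $R=\bits^n$. For
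$0\le j<m$, let $R_j$ consist of $0^n$ and all strings returned, in any run,
by queries made when at most $j$ bits have been read. Then
$|R_j|\le(q+1)2^j$, and these queries have the same answers on $R_j$.

Consider a run on $\bits^n$ that reads at least $m$ bits. Mark an integer $i$
if the run makes a query or halts when exactly $i$ bits have been read. There
are at most $q+1$ marks. Let $\nu(j)$ be the least mark greater than $j$.
With the same random bits, the run on $R_j$ reads at least $\nu(j)$ bits. The
function $\nu$ divides $\{0,\dots,m-1\}$ into at most $q+1$ intervals on
which it is constant. An interval of length $g$ contributes at least $g^2/2$
to $\sum_j(\nu(j)-j)$. So the average of $\nu(j)-j$ over $j<m$ is at least
$m/(2(q+1))$.

The runs on $\bits^n$ that read fewer than $m$ bits have at most $2^m$
distinct outputs. Their total probability $\rho$ is therefore at most
$\eps+2^{m-n}$, which gives $\rho m\le3/2$. For some $j$, the expected number
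of bits read on $R_j$ thus exceeds $j$ by at least
\[
 (1-\rho)\frac{m}{2(q+1)}-\rho m\ \ge\ \frac{m}{2(q+1)}-\frac{15}8
 \ \ge\ \frac{n}{4(q+1)}-2 .
\]
The claim follows from $\log|R_j|\le j+\log(q+1)$. \qed
\end{proof}

For black-box generators, a constant overhead $\Delta$ therefore requires
$\Omega(\min(1/\eps,2^n)/n)$ queries. It also requires $\Omega(n/\log n)$
queries when $\eps\le1/n$. In particular, in this model the dependence on
$1/\eps$ in Theorem~\ref{thm:floor} cannot be made logarithmic while
Theorem~\ref{thm:bits} is retained, and exact uniformity at constant overhead
needs exponentially many queries.

\section{Concluding Remarks}\label{sec:concl}

With polynomially many satisfiability queries under xor constraints, every
witness of a formula can be given probability at least $(1-\eps)/N$, at an
expected cost of at most $\eps$ random bits more than a fair $N$-sided die.
The proofs use nothing about $R$ except the ability to test whether it meets
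an affine subspace. They therefore apply unchanged to the projection of the
witnesses onto a subset of the variables.

The polynomial in our running time is far too large for practical use, and it
is much larger than the bounds of Theorem~\ref{thm:lowcalls}. It remains open
how many solver calls are really needed for constant overhead. The first
place to look for savings is Lemma~\ref{lem:family}, since the rest of the
analysis works with any family that has its two properties.

\begin{thebibliography}{99}

\bibitem{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta.
Simple constructions of almost $k$-wise independent random variables.
{\em Random Structures and Algorithms}, 3(3), 1992.

\bibitem{BGP00} M.~Bellare, O.~Goldreich, and E.~Petrank.
Uniform generation of NP-witnesses using an NP-oracle.
{\em Information and Computation}, 163(2), 2000.

\bibitem{BFL02} H.~Buhrman, L.~Fortnow, and S.~Laplante.
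Resource-bounded Kolmogorov complexity revisited.
{\em SIAM J. Computing}, 31(3), 2002.

\bibitem{BLM05} H.~Buhrman, T.~Lee, and D.~van Melkebeek.
Language compression and pseudorandom generators.
{\em Computational Complexity}, 14(3), 2005.

\bibitem{CCKM23} D.~Chakraborty, S.~Chakraborty, G.~Kumar, and K.S. Meel.
Approximate model counting: Is SAT oracle more powerful than NP oracle?
In {\em Proc. of ICALP}, 2023.

\bibitem{CMV13} S.~Chakraborty, K.S. Meel, and M.Y. Vardi.
A scalable and nearly uniform generator of SAT witnesses.
In {\em Proc. of CAV}, 2013. arXiv:1304.1584.

\bibitem{CMV14} S.~Chakraborty, K.S. Meel, and M.Y. Vardi.
Balancing scalability and uniformity in SAT witness generator.
In {\em Proc. of DAC}, 2014.

\bibitem{Che10} M.~Cheraghchi.
{\em Applications of Derandomization Theory in Coding}.
PhD thesis, EPFL, 2010.

\bibitem{CK05} B.S. Chlebus and D.R. Kowalski.
Almost optimal explicit selectors. In {\em Proc. of FCT}, 2005.

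\bibitem{DM22} R.~Delannoy and K.S. Meel.
On almost-uniform generation of SAT solutions: The power of 3-wise
independent hashing. In {\em Proc. of LICS}, 2022.

\bibitem{GLMP24} A.~G\"obel, J.~Liu, P.~Manurangsi, and M.~Pappik.
Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

\bibitem{GUV09} V.~Guruswami, C.~Umans, and S.~Vadhan.
Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes.
{\em J. ACM}, 56(4), 2009.

\bibitem{Ind02} P.~Indyk.
Explicit constructions of selectors and related combinatorial structures,
with applications. In {\em Proc. of SODA}, 2002.

\bibitem{JVV86} M.R. Jerrum, L.G. Valiant, and V.V. Vazirani.
Random generation of combinatorial structures from a uniform distribution.
{\em Theoretical Computer Science}, 43, 1986.

\bibitem{KY76} D.E. Knuth and A.C. Yao.
The complexity of nonuniform random number generation.
In {\em Algorithms and Complexity: New Directions and Recent Results},
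pages 357--428, 1976.

\bibitem{Lum13} J.~Lumbroso.
Optimal discrete uniform generation from coin flips, and applications.
arXiv:1304.1916, 2013.

\bibitem{MNT93} Y.~Mansour, N.~Nisan, and P.~Tiwari.
The computational complexity of universal hashing.
{\em Theoretical Computer Science}, 107(1), 1993.

\bibitem{NN93} J.~Naor and M.~Naor.
Small-bias probability spaces: Efficient constructions and applications.
{\em SIAM J. Computing}, 22(4), 1993.

\bibitem{RRV02} R.~Raz, O.~Reingold, and S.~Vadhan.
Extracting all the randomness and reducing the error in Trevisan's
extractors. {\em J. Computer and System Sciences}, 65(1), 2002.

\bibitem{Sho90} V.~Shoup.
New algorithms for finding irreducible polynomials over finite fields.
{\em Mathematics of Computation}, 54, 1990.

\bibitem{Sto83} L.~Stockmeyer.
The complexity of approximate counting. In {\em Proc. of STOC}, 1983.

\bibitem{TUZ07} A.~Ta-Shma, C.~Umans, and D.~Zuckerman.
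Lossless condensers, unbalanced expanders, and extractors.
{\em Combinatorica}, 27(2), 2007.

\bibitem{Tre01} L.~Trevisan.
Extractors and pseudorandom generators. {\em J. ACM}, 48(4), 2001.

\bibitem{TVZ05} L.~Trevisan, S.~Vadhan, and D.~Zuckerman.
Compression of samplable sources.
{\em Computational Complexity}, 14(3), 2005.

\end{thebibliography}
\end{document}
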